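\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\aavg}{\alpha_{\mathrm{avg}}}

\title{No-Regret Bidding without Revelation Probabilities\\ in Repeated Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated procurement auction, a rejected bidder learns that all her less competitive bids would have been rejected too. Karaca, Sessa, Leidi and Kamgarpour used this to bound the regret over $T$ rounds and $K$ bids by $\sqrt{2(KT/\aavg)\log K}$, where $\aavg$ measures the extra feedback. Their algorithm needs the probabilities with which bids are revealed, and in a general auction the bidder cannot compute them. We give an algorithm that observes only whether its own bid was accepted and what it earned. Against adaptive opponents, its regret is
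\[
\mathcal{O}\big(\sqrt{W\log K}+\min\{\omega,H\}\log^3(KT)\big).
\]
Here $W\le KT/\aavg$ counts the bids that would have been accepted over all rounds, $\omega$ is the width of the competitiveness order, and $H$ measures how many bids lie directly above frequently accepted ones. Neither $W$ nor $H$ has to be known. A matching lower bound determines the minimax regret for every partial order, up to logarithmic factors. On some strategy sets the regret is $\widetilde{\mathcal{O}}(\sqrt T)$ although the earlier guarantees for auctions, feedback graphs and sparse bandits are all at least linear in $T$.
\end{abstract}

\section{Introduction}

Participants in electricity markets and other recurring auctions rarely know their opponents' bids or the constraints of the market. They can still adapt their bids with online learning algorithms. The usual goal is small \emph{regret} with respect to the best fixed bid in hindsight. When all bidders achieve it, their empirical play approaches the set of coarse-correlated equilibria \citep{cbl}.

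With $K$ bids and $T$ rounds, the bandit algorithm \textsc{Exp3} has regret $\mathcal{O}(\sqrt{KT\log K})$ \citep{auer}. \citet{kslk} pointed out that auctions give more than bandit feedback, since one rejection implies others. Their main theorem replaces $K$ by $K/\aavg$, where $\aavg\in[1,K]$ is the average feedback information. The result has three limitations. First, the estimator divides by \emph{revelation probabilities}, which depend on the unknown set of rejected bids. For general auctions only a heuristic substitute is offered. Second, the learning rate depends on $\aavg$, which is known only after the last round. Third, the bound charges for rejected bids in every round, although their utility is known to be zero.

We remove all three limitations. Theorem~\ref{thm:main} gives an algorithm that uses neither revelation probabilities nor advance knowledge of the instance. Its leading term is $\sqrt{W\log K}$, where $W\le KT/\aavg$ counts accepted bids only. The rejected bids cost an additive term, which is at most the width of the order on bids times a polylogarithmic factor. The guarantee holds against opponents who react to past play, and we also prove a high-probability version. Theorem~\ref{thm:minimax} shows that the two terms give the minimax regret for \emph{every} partial order, up to logarithmic factors. The lower bound already holds in pay-as-bid auctions with a single opponent.

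Two lines of work are closest to ours. In learning with feedback graphs \citep{mannor,alon}, the regret is $\widetilde{\mathcal{O}}(\sqrt{\beta T})$ for graphs of independence number $\beta$. See \citet{eldowa} for sharper logarithms, \citet{luo} for high-probability bounds, and \citet{kocak} for short horizons on a fixed known graph. These algorithms need access to the graph, and \citet{cohen} showed that hidden graphs give no improvement in general. In an auction the graph is hidden, and $\beta$ is at least the width of the order. The outcome-based feedback of \citet{feng} also assumes more information, namely the allocation curve. The second line concerns sparse bandits \citep{kwon}. \citet{bcl} obtain pseudo-regret $\mathcal{O}(\sqrt{V\log K}+K\log T)$, where $V$ is the sum of the squared norms of the utility vectors, and \citet{tsuchiya} do so without knowing $V$. Since $V\le W$, our leading term follows from these works, but at an additive cost that is linear in $K$. Our contribution relative to them is to determine what replaces $K$ when the bids are ordered. When no two bids are comparable, we do not improve their pseudo-regret bounds.

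We borrow several tools. The optimistic weight update is that of \citet{audibert}. Grouping actions by their current weight resembles the adversarial zooming of \citet{podimata}. The doubling of weights in our screening procedure is in the spirit of iterative reweighting \citep{clarkson}, and the frontier of a down-set is the negative border of \citet{mannila}.

Section~\ref{sec:pre} describes the model. Section~\ref{sec:algo} presents the algorithm and its guarantee, and then treats simple markets and general auctions. Section~\ref{sec:cases} compares the bounds on examples, and Section~\ref{sec:conc} closes with open questions. The two theorems are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Repeated Auctions and the Order on Bids}

We take the procurement model of \citet{kslk} from the viewpoint of one bidder. Her strategy set $\cK=\{1,\dots,K\}$ indexes distinct bid functions $b^k:\X^k\to\mathbb{R}_+$ with $0\in\X^k$ and $b^k(0)=0$. In each of $T$ rounds, the auctioneer selects a feasible allocation that minimizes the sum of the submitted bids. Ties are broken by a fixed ranking of allocations. The bidder's utility is her payment minus her true cost. Her bid is \emph{rejected} if she is allocated nothing, in which case her utility is zero, and it is \emph{accepted} otherwise. We assume $K,T\ge2$.

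Given the opponents' bids in round $t$, let $\cS_t\subseteq\cK$ be the set of bids that would be accepted, and let $\bu_t[k]$ be the utility that bid $k$ would earn. We say that $k$ is accepted in round $t$ whenever $k\in\cS_t$, whether or not it is submitted. Utilities are normalized so that
\[
\bu_t\in[-1,1]^K,\qquad \bu_t[k]=0\ \text{ for } k\notin\cS_t .
\]
Losses in $[0,1]$ are brought to this form by subtracting them from the loss of a rejection.

The bidder knows a partial order $\preceq$ on $\cK$ such that every $\cS_t$ is a \emph{down-set}:
\begin{equation}\label{eq:down}
k\in\cS_t\ \text{ and }\ j\preceq k\quad\Longrightarrow\quad j\in\cS_t .
\end{equation}
In any auction of the above kind she may use the \emph{epigraph order}, in which $j\preceq k$ means that $\X^k\subseteq\X^j$ and $b^j\le b^k$ on $\X^k$. Indeed, replacing $j$ by $k$ makes no allocation cheaper and leaves unchanged the cost of those that exclude her. We use no property of the auction other than \eqref{eq:down}, so the payment rule and the market constraints are arbitrary. The \emph{width} $\omega$ is the largest number of pairwise incomparable bids. By the theorem of \citet{dilworth}, $\cK$ can be partitioned into $\omega$ chains.

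\subsection{Regret and Revelation Probabilities}

In round $t$ the bidder draws a bid $k_t$. She observes $\bu_t[k_t]$ and whether $k_t\in\cS_t$. The pair $(\cS_t,\bu_t)$ may depend on the entire past, but not on the current draw.

\begin{definition}[Regret]
The regret is $R(T)=\max_{k\in\cK}\sum_{t=1}^T\big(\bu_t[k]-\bu_t[k_t]\big)$.
\end{definition}

The extended \textsc{Exp3} algorithm of \citet{kslk} plays a mixed strategy $\bw_t$ and needs the probability $\br_t[k]$ that the utility of $k$ is revealed. For an accepted bid, $\br_t[k]=\bw_t[k]$. For a rejected bid in a general auction, $\br_t[k]$ is the total weight of the rejected bids $j\preceq k$. Their Theorem~1 states that, with a learning rate tuned to $\aavg$,
\begin{equation}\label{eq:old}
\E[R(T)]\le\sqrt{2\,\frac{KT}{\aavg}\log K},
\qquad\text{where}\quad
\frac{KT}{\aavg}=\sum_{t=1}^T\sum_{k\in\cK}\frac{\bw_t[k]}{\br_t[k]} .
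\end{equation}
Our bounds use two quantities that depend only on the accepted sets.

\begin{definition}[Acceptance volume and frontier index]\label{def:WH}
Let $n[k]$ be the number of rounds $t\le T$ with $k\in\cS_t$. The \emph{acceptance volume} is $W=\sum_k n[k]=\sum_t|\cS_t|$. For $h\ge0$ let
\[
\cA(h)=\{k\in\cK:\ n[j]>h\ \text{ for all } j\prec k\}.
\]
The \emph{frontier index} $H$ is the least positive integer $h$ with $|\cA(h)|\le h$.
\end{definition}

Thus $\cA(h)$ consists of the bids accepted more than $h$ times, together with the minimal bids among the rest. Clearly $H\le K$.

\begin{fact}\label{fact:compare}
We have $KT/\aavg\ge\max\{W,T\}$. In a general auction whose epigraph order has $\mu$ minimal bids, also $KT/\aavg\ge\mu T$.
\end{fact}
\begin{proof}
Every accepted bid contributes $1$ to the inner sum in \eqref{eq:old}. In a general auction, so does every minimal bid. The inner sum is at least $1$ because $\br_t[k]\le1$.
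\end{proof}

\section{No-Regret Learning without Revelation Probabilities}\label{sec:algo}

We do not try to estimate the utility vector without bias. By \eqref{eq:down}, the indicator that $j$ is accepted is an upper bound on the utility of every $k\succeq j$. Estimating this indicator requires only the probability of submitting $j$, which the bidder knows. The bias is harmless if $j$ stands in for bids of small total weight.

The main difficulty is to decide which bids deserve exploration. Exploring all of them costs order $K$. Climbing the order one step at a time is too slow, since a profitable bid may lie far above the minimal ones. We use a screening procedure that reaches any frequently accepted bid in logarithmically many stages while testing few bids.

\subsection{Screened \textsc{Exp3} Algorithm}

The algorithm has parameters $\lambda\ge\log(2K)$ and $\delta\in(0,1/2]$. For an integer $M\ge1$ define
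\[
J=\lceil\log_2T\rceil,\qquad d_M=1+\lceil\log_2M\rceil,\qquad
m_M=\lceil4\log(3MT^2/\delta)\rceil,\qquad a_M=6d_Mm_M .
\]
Time is divided into \emph{runs} with budgets $\rho=2\lambda,4\lambda,8\lambda,\dots$, and each run starts from scratch. A run uses a partition of $\cK$ into $M$ chains. If $\rho\ge4J\omega a_\omega$, it uses a Dilworth partition, so $M=\omega$. Otherwise it uses singletons, so $M=K$. The lowest bid of a chain is its \emph{root}. Within a run we drop the subscript $M$ and set
\[
\eta=\lambda/\rho,\qquad \tau=2^{d-1}\ge M,\qquad \theta_i=2^i\rho,\qquad \gamma_i=a/\theta_i\qquad(i\ge0).
\]

\paragraph{Screens.}
A run keeps $J$ copies of Algorithm~\ref{alg:screen}, called screens $0,\dots,J-1$. Screen $i$ looks for roots that are accepted about $\theta_i$ times or more. It maintains a growing set of roots called \emph{probes}, which the bidder submits with small probability. A successful test of a probe is a \emph{hit}, and each screen counts its own hits. A probe is \emph{confirmed} once it has $m$ hits, and \emph{active} once it has $dm$ hits.

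\begin{algorithm}[ht]
\caption{Screen}\label{alg:screen}
The screen keeps a set of roots called \emph{guards} and a \emph{pool} of tickets, both initially empty. Each ticket has an owner and a weight. The \emph{load} of a root $j$ is the total weight of the tickets in the pool whose owner is $\succeq j$.

\smallskip
\textsc{Issue}$(k,y)$:
\begin{enumerate}\itemsep0pt
\item Put a new ticket with owner $k$ and weight $y$ in the pool.
\item If some root that is not a guard has load at least $\tau$, choose a minimal such root $j$. Make $j$ a guard, and remove from the pool all tickets whose owner is $\succeq j$.
\item Fix the \emph{gate} of the new ticket as the set of current guards $j\preceq k$.
\end{enumerate}
At the start, call \textsc{Issue}$(k,1)$ for every root $k$. A ticket, whether in the pool or not, is \emph{cleared} as soon as all members of its gate are confirmed. Clearing does not remove it from the pool. When a ticket with owner $k$ and weight $y$ is cleared, call \textsc{Issue}$(k,2y)$ if $y<\tau$, and make $k$ a \emph{finalist} if $y=\tau$. Calls are executed one at a time, between rounds, until none is pending.

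\smallskip
The \emph{probes} are the guards and the finalists.
\end{algorithm}

The \emph{charge} of a run measures how much exploration it has committed to:
\begin{equation}\label{eq:charge}
\Gamma=\sum_{i=0}^{J-1}\Big(a\cdot\#\{\text{probes of screen }i\}+2\eta\theta_i\cdot\#\{\text{active probes of screen }i\}\Big).
\end{equation}

\paragraph{Bidding.}
Algorithm~\ref{alg:run} describes a run. It keeps unnormalized weights $\bv$, whose potential $\Phi=\eta^{-1}\log\sum_k\bv[k]$ roughly follows the utility earned so far. Exploration becomes more expensive as this utility grows. The run therefore moves to a larger scale $i$, and only roots accepted about $\theta_i$ times keep the full exploration rate $2\eta$. The additions in step~6 compensate the other bids for utility that went unobserved.

\begin{algorithm}[ht]
\caption{One run of Screened \textsc{Exp3} with budget $\rho$}\label{alg:run}
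Start the screens. Set the scale $i=0$, the counter $N=0$, and $\bv[k]=e^{2\eta\theta_0}$ for all $k$. While rounds remain, $\Gamma\le\rho/2$ and $N\le\rho$, play the next round $t$ as follows.
\begin{enumerate}\itemsep1pt
\item \emph{Clusters.} Let $\bw_t=\bv/\sum_k\bv[k]$. Scan each chain from the top, and close a \emph{heavy} cluster whenever the $\bw_t$-mass collected reaches $4\eta$. Any remaining bids of the chain form one \emph{light} cluster. The lowest bid of a cluster is its \emph{head}. Let $\bq_t$ put the mass of each cluster on its head. A cluster and its bids are \emph{tracked} if it is heavy, or if the root of its chain is active in screen $i$. (For $i\ge J$ no root is active.)
\item \emph{Slots.} In each screen $i'\ge i$, every probe that is not active gets a \emph{test slot} of probability $\gamma_{i'}$. Every active probe of screen $i$ gets a \emph{tracking slot} of probability $2\eta$. Let $\epsilon_t$ be the total probability of the slots.
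\item \emph{Draw.} Select each slot with its probability and submit its bid. With the remaining probability $1-\epsilon_t$, draw the bid from $\bq_t$. Let $\bp_t$ be the resulting law of $k_t$. If a test slot is selected and $k_t$ is accepted, record a hit in that screen and update the screen.
\item \emph{Estimate.} If $k_t$ is accepted and is the head of a tracked cluster, set $\hu_t[k_t]=\bu_t[k_t]/\bp_t[k_t]$, and set $\hu_t[k]=1/\bp_t[k_t]$ for the other bids $k$ of this cluster. All remaining entries of $\hu_t$ are zero.
\item \emph{Update.} Replace each $\bv[k]$ by $\bv[k]/(1-\eta\hu_t[k])$. Increase $N$ by
\[
\nu_t=\mathbf 1\{k_t\in\cS_t\}\min\{1,\,2\eta/\bp_t[k_t]\}.
\]
\item \emph{Scale.} While $\Phi\ge3\theta_{i+1}$, increase $i$ by one and then add $e^{2\eta\theta_i}$ to every $\bv[k]$.
\end{enumerate}
\end{algorithm}

The steps are well defined. We have $\epsilon_t\le\Gamma/\rho\le1/2$. The head of a tracked cluster either has $\bq_t$-mass at least $4\eta$ or is a root with a tracking slot. It is therefore submitted with probability at least $2\eta$, which gives $|\eta\hu_t[k]|\le1/2$. A run may stop before its first round, but not once $\rho\ge4J\omega a_\omega$. Each screen issues at most $dM$ tickets, so the algorithm runs in polynomial time.

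\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every order satisfying \eqref{eq:down} and all adaptive opponents, Screened \textsc{Exp3} has the following guarantees.
\begin{enumerate}
\item[(i)] With $\lambda=\log(2K)$ and $\delta=1/T$,
\[
\E[R(T)]\le C\,\E\Big[\sqrt{W\log K}+\min\big\{\omega\log^3(\omega T),\ H\log^3(KT)\big\}\Big].
\]
\item[(ii)] With $\lambda=\log(2KT/\delta)$, it holds with probability at least $1-2\delta$ that
\[
R(T)\le C\big(\sqrt{\lambda W}+\min\{\omega,H\}\,\lambda^3\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:A}; we have not optimized $C$. To compare (i) with \eqref{eq:old}, fix a sequence of opponents' bids. By Fact~\ref{fact:compare}, the leading term is at most a constant times \eqref{eq:old}, whatever mixed strategies extended \textsc{Exp3} produces. The same holds for the whole bound once $T\ge\omega^2\log^6(\omega T)$. Moreover, $\mu$ minimal bids force a term $\sqrt{\mu T}$ in \eqref{eq:old}, whereas incomparable bids enter (i) only additively. For wide orders and short horizons our additive term may exceed \eqref{eq:old}. Theorem~\ref{thm:minimax} below shows that, up to logarithmic factors, a bidder without revelation probabilities must pay it in the worst case.

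\subsection{Simple Markets with Convex Bids}

Suppose that a fixed amount of one good is procured, and that bids are increasing and strongly convex on compact intervals. Order the bids by their slope at zero, breaking ties arbitrarily. If a bid is rejected, its slope at zero is at least the marginal price. The same allocation and price then satisfy the optimality conditions for every bid whose slope at zero is at least as large \citep[Section~3.2]{kslk}. Hence \eqref{eq:down} holds with $\omega=1$, and Theorem~\ref{thm:main} gives
\[
\E[R(T)]\le C\big(\E\sqrt{W\log K}+\log^3T\big).
\]
Since $\log^3T=\mathcal{O}(\sqrt T)$, Fact~\ref{fact:compare} shows that this is within a constant factor of \eqref{eq:old}, or better, at every horizon. The bidder needs neither $\aavg$ nor the announcement of the marginal price.

\subsection{General Auctions}

The width of an epigraph order can be comparable to $K$. The frontier index is then often much smaller.

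\begin{fact}\label{fact:H}
If there are $\mu$ minimal bids and every bid has at most $\kappa$ immediate successors, then $H\le\mu+\lceil\sqrt{\kappa W}\,\rceil$.
\end{fact}
\begin{proof}
At most $W/h$ bids have $n[k]>h$. Every non-minimal member of $\cA(h)$ is an immediate successor of one of them. Thus $|\cA(h)|\le\mu+\kappa W/h$, which is at most $h$ for the stated value.
\end{proof}

We now show that $W$ and $H$ determine the minimax regret. For an integer $s$, let $\mathcal{R}^*(s,T)$ be the minimax expected regret over all environments that satisfy \eqref{eq:down} and $W\le sT$. Let $H^*$ be the largest integer $h\le T$ for which there is a set $A$ of $h$ bids with
\begin{equation}\label{eq:Hstar}
\big|\{j\in\cK:\ j\prec k\text{ for some }k\in A\}\big|\le sT/h .
\end{equation}
This number depends only on the order, on $s$ and on $T$.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $C$ such that, for every partial order on $\cK$ and all $2\le s\le\min\{K,T\}$,
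\[
\frac{\sqrt{sT}+H^*}{40}\ \le\ \mathcal{R}^*(s,T)\ \le\ C\Big(\sqrt{sT\log K}+H^*\log^3(KT)\Big).
\]
Screened \textsc{Exp3} attains the upper bound without knowing $s$. The lower bound holds in a pay-as-bid auction with one good and one oblivious opponent, whose epigraph order is the given order, even if the bidder observes her allocation and payment.
\end{theorem}

The proof is in Appendix~\ref{app:B}. The last statement shows that what a winner learns from her own allocation cannot improve these rates without further assumptions on the market.

\section{Case Studies}\label{sec:cases}

We evaluate the guarantees on three kinds of strategy sets. Table~\ref{tab} collects the first two comparisons.

\subsection{Parallel Price Ladders}
Suppose that the bidder can offer $\omega$ incomparable products, each at $s$ prices, and that at most $s$ bids are accepted per round. The order consists of $\omega$ chains, and $K=\omega s$. Both \eqref{eq:old} and the feedback-graph bounds are at least of order $\sqrt{\omega T}$. The sparse-bandit bounds contain the term $\omega s$. Theorem~\ref{thm:main} gives $\widetilde{\mathcal{O}}(\sqrt{sT}+\omega)$. The table takes $\omega=T^{2/3}$ and $s=T^{1/3}$.

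\subsection{Nested Offers}
Let the order be a complete binary tree with $p=\lceil2\log_2T\rceil+1$ levels and a single minimal bid, so that $K\ge T^2$. It arises when a flexible offer is repeatedly split into two more specific ones. Suppose that at most $p$ bids are accepted per round, which rules out no bid in advance. In the first round of extended \textsc{Exp3} we have $\br_1[k]\le p/K$. Hence $KT/\aavg\ge K/p$, and \eqref{eq:old} is $\Omega(T)$. The leaves give an independence number of at least $K/2$. In contrast, $W\le pT$ and $H\le2+\sqrt{2pT}$ by Fact~\ref{fact:H}, so our regret is $\mathcal{O}(\sqrt T\log^{7/2}T)$.

\begin{table}[ht]
\centering
\caption{Regret guarantees up to logarithmic factors. The last row matches Theorem~\ref{thm:minimax}.}\label{tab}
\begin{tabular}{llcc}
\toprule
Guarantee & Extra input & Ladders & Nested offers\\
\midrule
Extended \textsc{Exp3}, bound \eqref{eq:old} & $\br_t$ and $\aavg$ & $\ge T^{5/6}$ & $\ge T$\\
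Feedback graphs \citep{alon} & the graphs & $\ge T^{5/6}$ & $\ge T$\\
Sparse bandits \citep{tsuchiya} & none & $\ge T$ & $\ge T$\\
Theorem~\ref{thm:main} & none & $T^{2/3}$ & $T^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Price Grids}
Suppose that a bid function is increasing in each of $p$ parameters, such as the prices of $p$ quantity steps. Let each parameter range over a grid with at least two points. The product order satisfies \eqref{eq:down}, and its width can be exponential in $p$. However, $\mu=1$ and $\kappa\le p\le\log_2K$. By Fact~\ref{fact:H} the regret is $\widetilde{\mathcal{O}}(\sqrt W)$ at every horizon, under any payment rule and any market constraints.

\section{Conclusion}\label{sec:conc}

A bidder can exploit the information in rejected bids without knowing how likely it is to be revealed. Her regret is then governed by the acceptance volume and the frontier index, and these give the minimax rate for every order up to logarithmic factors.

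The exact power of the logarithm in the additive term remains open. It would also be useful to know how much more can be gained in markets that release information beyond \eqref{eq:down}, such as nodal prices.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

Lemmas~\ref{lem:size} and~\ref{lem:delay} show that a screen uses few probes and finds frequently accepted roots quickly. Lemmas~\ref{lem:round} and~\ref{lem:run} bound the regret of a run in terms of its budget. Lemma~\ref{lem:budget} identifies a budget that is never exhausted.

We write $\E_t$ for the expectation given the past and $(\cS_t,\bu_t)$. We use Ville's inequality: a nonnegative supermartingale that starts at a value at most $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

\begin{lemma}\label{lem:size}
Consider a screen between two rounds. Let $D$ be a down-set of the roots that contains all confirmed probes, and let $F$ be the set of minimal roots outside $D$. Then the screen has at most $13|D\cup F|$ probes.
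\end{lemma}
\begin{proof}
After each call of \textsc{Issue}, every root that is not a guard has load less than $\tau$. This is clear if the call creates no guard. If it creates a guard $j$, then by induction the new ticket raised the load of $j$. That ticket is therefore removed, and no load has increased. It follows that creating a guard removes weight in $[\tau,2\tau)$ from the pool.

Let $A=D\cup F$, which is nonempty. We bound the total weight of the cleared tickets. Those with a given owner in $D$ weigh at most $1+2+\dots+\tau<2\tau$.

Now take a cleared ticket with owner $k\notin D$. While it is in the pool, no $f\in F$ with $f\preceq k$ is a guard. Indeed, had $f$ been a guard when the ticket was issued, the gate would contain the unconfirmed root $f$. And if $f$ becomes a guard while the ticket is in the pool, the ticket is removed. There are two cases.
\begin{itemize}
\item The ticket is still in the pool. Assign it to some $f\in F$ with $f\preceq k$. Since $f$ is not a guard, it is assigned weight less than $\tau$.
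\item The ticket was removed when some $j\preceq k$ became a guard. If $j\notin A$, there is $f\in F$ with $f\prec j$. At that moment $f$ was not a guard and its load was at least that of $j$, which contradicts the minimality of $j$. So $j\in A$. Assign the ticket to the guard $j$, which is assigned weight less than $2\tau$.
\end{itemize}
The cleared tickets thus weigh at most $2\tau|D|+2\tau|A|\le4\tau|A|$. Hence there are at most $4|A|$ finalists. The total weight issued is at most $M+8\tau|A|\le9\tau|A|$, so there are at most $9|A|$ guards.
\end{proof}

Every screen has a probe from the start, since without guards all roots become finalists. In a run that contains a round we therefore have $a\le\Gamma\le\rho/2$ at the start, and so $\gamma_i\le1/2$. Put $L_i=\lceil2m/\gamma_i\rceil\le3m/\gamma_i$, so that $2dL_i\le\theta_i$. Put also
\[
\xi_t=\E_t[\nu_t]=\sum_{j\in\cS_t}\min\{\bp_t[j],2\eta\}\le2\eta|\cS_t| .
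\]
Call a run \emph{good} if it has no rounds, or if the following hold for all screens $i$ and roots $j$.
\begin{enumerate}
\item[(G1)] For each round $t$ of the run, consider the rounds from $t$ on in which $j$ is accepted and has a test slot in screen $i$. If there are at least $L_i$ of them, the first $L_i$ give $j$ at least $m$ hits in that screen.
\item[(G2)] The root $j$ has at most $2\gamma_in[j]+m/2$ hits in screen $i$.
\item[(G3)] The counter satisfies $N\le4\eta W+m/2$.
\end{enumerate}

\begin{lemma}\label{lem:delay}
With probability at least $1-\delta$, all runs are good. In a good run, suppose that in round $t$ the scale is at most $i$ and the root $k$ is not active in screen $i$ at the start of the round. Then each bid $\succeq k$ is accepted in at most $\theta_i$ rounds of the run up to and including $t$.
\end{lemma}
\begin{proof}
Each round counted in (G1) is identified before the draw and gives a hit with conditional probability $\gamma_i$. After padding the sequence with independent coins, the Chernoff bound shows that one instance of (G1) fails with probability at most $e^{-\gamma_iL_i/8}\le e^{-m/4}$.

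For adapted variables $z_t\in[0,1]$, the process $\exp\sum_t(z_t-2\E_tz_t)$ is a supermartingale, because $e^z\le1+2z$ on $[0,1]$. By Ville's inequality, each instance of (G2) and (G3) fails with probability at most $e^{-m/2}$.

Attach each instance of (G1) to its round $t$, and attach (G2) and (G3) to the first round of the run. The parameters of the run containing $t$ are determined before that round. The instances attached to $t$ thus fail with probability at most $3JMe^{-m/4}\le\delta/T$. Summing over $t$ proves the first claim.

The second claim is trivial for $i\ge J$, since then $\theta_i\ge T$. Let $i<J$. Whenever $k$ is accepted, so is every member of the gate of its current ticket. Each member has a test slot from the issue of the ticket until it becomes active. By (G1), the ticket is cleared within $L_i$ acceptances of $k$. So $k$ is a finalist after $dL_i$ acceptances. By (G1) again, it is active after $dL_i$ more. If $k$ is not active at the start of round $t$, it was accepted fewer than $2dL_i$ times before $t$, hence at most $2dL_i\le\theta_i$ times including $t$. By \eqref{eq:down}, the same holds for all bids above $k$.
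\end{proof}

Let $\Delta_t=\eta^{-1}\log\sum_k\bw_t[k]/(1-\eta\hu_t[k])$ be the change of $\Phi$ in step~5. Let $\chi_t\in\{0,1\}$ indicate a hit in round $t$, and define
\[
\zeta_t=(1-\epsilon_t)\Delta_t-\bu_t[k_t]-\chi_t-7\nu_t .
\]

\begin{lemma}\label{lem:round}
We have $|\Delta_t|\le4$, $|\zeta_t|\le13\cdot\mathbf 1\{k_t\in\cS_t\}$ and $\E_t[\zeta_t]\le0$.
\end{lemma}
\begin{proof}
For $|y|\le1/2$ we have $e^y\le1/(1-y)\le1+y+2y^2$. With Jensen's inequality and $\log(1+x)\le x$, this gives
\begin{equation}\label{eq:delta}
\langle\bw_t,\hu_t\rangle\le\Delta_t\le\langle\bw_t,\hu_t\rangle+2\eta\sum_k\bw_t[k]\hu_t[k]^2 .
\end{equation}
Since $\bq_t\le2\bp_t$, we have $\sum_k\bw_t[k]|\hu_t[k]|\le2$, and so $|\Delta_t|\le4$. All terms of $\zeta_t$ vanish if $k_t$ is rejected. The bound on $|\zeta_t|$ follows.

Compare the contributions of a cluster with head $j$ to $\E_t\langle\bw_t,\hu_t\rangle$ and to $\langle\bq_t,\bu_t\rangle$. Both are zero if $j\notin\cS_t$. Otherwise their difference is $(\bq_t[j]-\bw_t[j])(1-\bu_t[j])$ for a tracked cluster, and $-\bq_t[j]\bu_t[j]$ for an untracked one. In any cluster, the bids other than the head have mass less than $4\eta$, and an untracked cluster is light. In both cases the difference is at most
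\[
2\min\{\bq_t[j],4\eta\}\le4\min\{\bp_t[j],2\eta\}.
\]
The expectation of the last term in \eqref{eq:delta} receives a contribution only from tracked clusters with head $j\in\cS_t$. Each contributes at most $2\eta\bq_t[j]/\bp_t[j]\le4\eta=2\min\{\bp_t[j],2\eta\}$. Hence
\[
\E_t[\Delta_t]\le\langle\bq_t,\bu_t\rangle+6\xi_t .
\]
The test slots contribute at least $-\E_t[\chi_t]$ to the expected utility, and the tracking slots at least $-\xi_t$. Therefore
\[
\E_t\big[\bu_t[k_t]\big]\ge(1-\epsilon_t)\langle\bq_t,\bu_t\rangle-\E_t[\chi_t]-\xi_t .
\]
The last two displays and $\E_t[\nu_t]=\xi_t$ give $\E_t[\zeta_t]\le0$.
\end{proof}

\begin{lemma}\label{lem:run}
For each run there are random variables $X,X'\ge0$ with the following properties. Given the history before the run, each exceeds $x$ with probability at most $e^{-x}$. If the run is good, the regret over its rounds is at most $30\rho+13(X+X')\rho/\lambda$.
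\end{lemma}
\begin{proof}
For a run without rounds take $X=X'=0$. Otherwise number its rounds $1,\dots,\ell$, and let $U_t[k]=\sum_{s\le t}\bu_s[k]$. Let $i_t$ and $\Phi_t$ be the scale and the potential at the start of round $t$, and let $\Phi_{\ell+1}$ be the final potential. Since $\eta\theta_i=2^i\lambda$,
\begin{equation}\label{eq:sum}
K\sum_{i\ge0}e^{-\eta\theta_i}\le K\sum_{r\ge1}(2K)^{-r}\le1 .
\end{equation}

\emph{Step 1: the potential dominates every bid.}
If $k$ is tracked in round $t$, then $\E_t\hu_t[k]\ge\bu_t[k]$. For a head this is an equality. For another bid with head $j$, the left side is $\mathbf 1\{j\in\cS_t\}$, and \eqref{eq:down} applies. Let $\mathcal{T}_t(k,i)$ be the set of rounds $s\le t$ in which $k$ is tracked and $i_s\ge i$. Since $(1-y)e^y\le1$, the product
\[
\Pi_t(k,i)=\prod_{s\in\mathcal{T}_t(k,i)}(1-\eta\hu_s[k])\,e^{\eta\bu_s[k]}
\]
is a nonnegative supermartingale. By \eqref{eq:sum}, the supermartingale $\Xi_t=\sum_{k,i}e^{-\eta\theta_i}\Pi_t(k,i)$ starts at a value at most $1$. So $X=\max\{0,\max_t\log\Xi_t\}$ has the required tail.

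Assume from now on that the run is good. Fix $k$ and $0\le t\le\ell$. Let $s\le t$ be the last round in which $k$ is untracked, and let $i=i_s$. If there is none, let $s=i=0$. All rounds up to $t$ outside $\mathcal{T}_t(k,i)$ are at most $s$. By Lemma~\ref{lem:delay}, applied to the root of the chain of $k$, they contribute at most $\theta_i$ to $U_t[k]$. The weight of $k$ was at least $e^{2\eta\theta_i}$ when scale $i$ was reached, and step~6 only increases it. After round $t$, therefore,
\[
\bv[k]\ \ge\ e^{2\eta\theta_i}\,\frac{e^{\eta(U_t[k]-\theta_i)}}{\Pi_t(k,i)}\ \ge\ e^{\eta U_t[k]-X}.
\]
We conclude that
\begin{equation}\label{eq:dom}
\Phi_{t+1}\ge U_t[k]-X/\eta\qquad\text{for all $k$ and }0\le t\le\ell .
\end{equation}
We have $\Phi_1=2\rho+\eta^{-1}\log K\le3\rho$. The addition made on reaching scale $i$ occurs when $\Phi\ge3\theta_i$, so it raises $\Phi$ by at most $\eta^{-1}Ke^{-\eta\theta_i}$. By \eqref{eq:sum}, these increases total at most $1/\eta\le\rho$. (In particular, the loop in step~6 terminates.) Hence
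\begin{equation}\label{eq:step1}
\max_kU_\ell[k]-\sum_t\Delta_t\le4\rho+X/\eta .
\end{equation}

\emph{Step 2: the cost of exploration.}
A slot of a root $j$ in screen $i$ has a constant probability $\pi$ during an interval of rounds $[s,s']$. We claim that $\Phi_s\ge-\theta_i-X/\eta$.

For a test slot, $j$ is not active at the start of round $s$. Then $U_{s-1}[j]\ge-\theta_i$ by Lemma~\ref{lem:delay}, and the claim follows from \eqref{eq:dom}. A tracking slot opens for one of two reasons. If $j$ became active in round $s-1$, the same argument applies with Lemma~\ref{lem:delay} at round $s-1$. Otherwise scale $i$ has just been reached, and $\Phi_s\ge2\theta_i$. This proves the claim.

Since $i_{s'}\le i$, we have $\Phi_{s'}<3\theta_{i+1}=6\theta_i$. Step~6 never lowers $\Phi$, so
\[
\sum_{t=s}^{s'}\Delta_t\le\Phi_{s'}+4-\Phi_s\le7\theta_i+4+X/\eta .
\]
The slot accounts for a term $\pi\theta_i$ in \eqref{eq:charge}, and $\Gamma\le\rho/2$ before round $\ell$. Summing over all slots used gives $\sum\pi\theta_i\le\rho/2$ and $\sum\pi\le1/2$. Therefore
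\begin{equation}\label{eq:step2}
\sum_t\epsilon_t\Delta_t\le\tfrac72\rho+2+\frac{X}{2\eta}.
\end{equation}
Each probe is charged $a$ and has at most $dm=a/6$ hits, so $\sum_t\chi_t\le\rho/12$.

\emph{Step 3: the realized utility.}
Let $y_t=\eta\zeta_t/13$, so that $|y_t|\le\eta\le1/2$. In this range $e^{y-y^2}\le1+y$. By Lemma~\ref{lem:round}, $\exp\sum_{s\le t}(y_s-y_s^2)$ is a supermartingale. So $X'=\max_{t\ge0}\sum_{s\le t}(y_s-y_s^2)$ has the required tail. If $k_t$ is accepted then $\nu_t\ge2\eta$, which gives $y_t^2\le\eta\nu_t/2$ in every round. The stopping rule ensures $\sum_t\nu_t\le\rho+1$. Hence $\sum_t\zeta_t\le13X'/\eta+\frac{13}2(\rho+1)$, and
\begin{equation}\label{eq:step3}
\sum_t\big((1-\epsilon_t)\Delta_t-\bu_t[k_t]\big)\le\frac{13X'}{\eta}+\frac{27}{2}(\rho+1)+\frac{\rho}{12}.
\end{equation}
Adding \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, and using $\rho\ge2$, proves the lemma.
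\end{proof}

\begin{lemma}\label{lem:budget}
A good run continues to the end of the horizon if its budget is at least
\[
\rho^*=\max\Big\{\sqrt{384\lambda W},\ \min\{4J\omega a_\omega,\ 52JHa_K\}\Big\}.
\]
\end{lemma}
\begin{proof}
We first show that the probes are charged at most $\rho/4$. If $\rho\ge4J\omega a_\omega$, there are only $\omega$ roots, and this is immediate. Otherwise every bid is a root and $\rho\ge52JHa$. By (G2), a confirmed probe $j$ of screen $i$ has
\[
n[j]\ge\frac{m}{4\gamma_i}\ge\frac{m\rho}{4a}>H .
\]
Apply Lemma~\ref{lem:size} to the down-set $D=\{k:n[k]>H\}$, for which $D\cup F=\cA(H)$. Each screen has at most $13H$ probes, and their total charge is at most $13JHa\le\rho/4$.

An active probe $j$ of screen $i$ has $a/6\ge m$ hits. By (G2), $2\gamma_in[j]\ge a/12$, that is, $\theta_i\le24n[j]$. The values $\theta_i$ of the screens in which $j$ is active thus sum to at most $48n[j]$. The additional charge for active probes is at most $96\eta W\le\rho/4$, because $\rho^2\ge384\lambda W$. Hence $\Gamma\le\rho/2$. Finally, (G3) and $\rho\ge a\ge m$ give $N\le\rho/96+m/2\le\rho$.
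\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a run \emph{regular} if all earlier runs are good. By Lemma~\ref{lem:budget}, a regular run has budget at most $2\max\{\lambda,\rho^*\}$. The budgets of the regular runs therefore sum to at most $4\max\{\lambda,\rho^*\}$.

To take expectations we need a property that is known when a run starts, whereas (G2) and (G3) refer to $n[j]$ and $W$ over the whole horizon. The proof of Lemma~\ref{lem:delay} in fact establishes (G2) and (G3) with acceptances counted over the rounds of the run only. From here on, ``good'' and ``regular'' refer to this stronger form. All the lemmas remain valid, and regularity is determined by the history before the run.

Let $Y$ be the sum of $13(X+X')\rho/\lambda$ over the regular runs. The total regret is at most the sum of the regrets of the runs. If all runs are good, Lemma~\ref{lem:run} gives
\[
R(T)\le120\max\{\lambda,\rho^*\}+Y .
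\]
If $W\ge\lambda$, then $\rho^*\ge\lambda$. If $W<\lambda$, then $R(T)\le2W\le\rho^*$ holds trivially. In both cases $R(T)\le120\rho^*+Y$. Note also that $\rho^*\ge1$ and $Ja_M=\mathcal{O}(\log^3(MT/\delta))$.

For (i), the variables $X$ and $X'$ have conditional mean at most $1$. Hence
\[
\E[Y]\le\frac{26}{\lambda}\,\E\big[4\max\{\lambda,\rho^*\}\big]\le104\big(1+\E[\rho^*]\big).
\]
The event that some run is not good contributes at most $2T\delta=2$. So $\E[R(T)]\le224\,\E[\rho^*]+106$, which proves (i).

For (ii), at most $T$ runs contain a round. With probability at least $1-2Te^{-\lambda}\ge1-\delta$, all of them have $X,X'\le\lambda$, and then $Y\le104\max\{\lambda,\rho^*\}$. If in addition all runs are good, the same two cases give $R(T)\le224\rho^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:B}

\emph{Upper bound.}
If $H^*=T$, the trivial bound $R(T)\le2T$ suffices. Otherwise let $h=\min\{H,T\}$. The set $\cA(h-1)$ has at least $h$ members. For $h\ge2$ this follows from the definition of $H$, and for $h=1$ the set contains the minimal bids. Every strict predecessor of a member is accepted at least $h$ times, so there are at most $W/h\le sT/h$ such predecessors. Hence $h\le H^*<T$, which means $H\le H^*$. Now apply Theorem~\ref{thm:main}(i).

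\emph{The term $\sqrt{sT}$.}
By \citet[Theorem~5.1]{auer}, for $s\ge2$ arms there is a distribution over sequences of rewards in $\{0,1\}$ on which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{sT},T\}$. In every round, accept the first $s$ bids of a linear extension of the order, and give them these rewards. Submitting any other bid earns nothing and reveals nothing. It can be replaced, without loss, by submitting an accepted bid and ignoring the feedback. Since $s\le T$, we get $\mathcal{R}^*(s,T)\ge\sqrt{sT}/20$.

\emph{The term $H^*$.}
Suppose that $h=H^*\ge2$. Take $A$ as in \eqref{eq:Hstar}, and let $D$ be the set of strict predecessors of its members. Draw $k^*$ uniformly from $A$. In the first $\ell=\lfloor h/2\rfloor$ rounds, accept the down-set $D\cup\{k^*\}$, and give utility $1$ to $k^*$ and $0$ to all other bids. Reject all bids afterwards. Then
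\[
W\le\frac h2\Big(\frac{sT}{h}+1\Big)\le sT .
\]
Until $k^*$ is submitted, the feedback does not depend on $k^*$. So $k^*$ is submitted during the first $\ell$ rounds with probability at most $\ell/h\le1/2$. The expected regret is at least $\ell/2\ge h/6$. If $H^*=1$, the previous paragraph already gives $\mathcal{R}^*(s,T)\ge H^*/20$. In all cases,
\[
\mathcal{R}^*(s,T)\ge\tfrac1{20}\max\{\sqrt{sT},H^*\}\ge\tfrac1{40}\big(\sqrt{sT}+H^*\big).
\]

\emph{Realization as an auction.}
Both constructions are oblivious and have utilities in $\{0,1\}$. Number the bids along a linear extension. The auctioneer buys exactly $Q$ units of one good. Choose distinct quantities $x_{k,v}\in(0,Q)$ for $k\in\cK$ and $v\in\{0,1\}$, and let the bidder's true cost of $x_{k,v}$ be $1-v$. Bid $j$ offers each quantity $x_{k,v}$ with $k\succeq j$ at total price $1$. The epigraph order of these bids is exactly $\preceq$.

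In round $t$, the opponent offers $Q-x_{k,\bu_t[k]}$ at price $k$ for each $k\in\cS_t$, and offers $Q$ at price $K+2$. If $j\notin\cS_t$, no $k\succeq j$ lies in $\cS_t$, so $j$ is rejected. If $j\in\cS_t$, the unique cheapest allocation gives the bidder $x_{j,\bu_t[j]}$, at total cost $1+j$. She is paid $1$ and earns $\bu_t[j]$. Her allocation and payment are thus determined by her bid, its acceptance and her utility, and they carry no further information. \qed

\end{document}
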